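# Extreme Bandits without a Mollifier: A Phase Transition for Max-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider extreme bandits whose leading arms share a tail index and differ only in their scaling coefficients. Bhatt, Li and Samorodnitsky handle this case by adding a mollifier to their Max-Median algorithm, and we ask whether it is needed. With two arms, the answer depends sharply on the exploration schedule. Every polynomially decaying schedule locks onto the wrong arm with positive probability. The schedule $(\log t)^{-\beta}$ has vanishing relative regret on all two-armed instances if and only if $\beta\le 2.2209\ldots$. It settles on the best arm almost surely on all of them if and only if $\beta$ equals this constant. With three or more arms the transition disappears: outside one degenerate case, every schedule has vanishing relative regret. Adding a single idle arm therefore repairs the algorithm, and yields an anytime guarantee under tail dominance alone.

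## 1 Introduction

In an extreme bandit, a learner samples sequentially from $K$ unknown distributions and is paid the largest reward it sees (Cicirello and Smith, 2005). The Max-Median algorithm of Bhatt, Li and Samorodnitsky (2021) ranks the arms by one order statistic each, and explores at random with probability $\varepsilon_t$. Its analysis assumes that the best arm has a strictly smaller tail index than the others. For arms separated only by their scaling coefficients, the same paper changes the index by means of a *mollifier*. It does not determine what the original algorithm does in that case. That is the subject of this paper.

**Applications**: Equal tail indices arise whenever the arms are versions of one mechanism. Rescaling a Pareto variable, shifting an exponential one, or changing the frequency of rare bursts all alter the coefficient and preserve the index.

**Related Work**: *Semi-parametric algorithms* estimate second order Pareto tails (Carpentier and Valko, 2014; Achab et al., 2017). Some restriction on the arms is unavoidable (Nishihara et al., 2016).

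*Distribution-free algorithms* include ThresholdAscent (Streeter and Smith, 2006), Max-Median, and the two QoMax algorithms of Baudry et al. (2022). QoMax-ETC needs the horizon. It has strongly vanishing regret when one tail dominates the others and a growth condition holds. QoMax-SDA is anytime. Its regret is known to vanish for exponential and polynomial tails, and its authors report that they could not prove this under dominance alone. The index consistency theorems for Max-Median, with or without a mollifier, impose summability conditions on the schedule. These fail for $\varepsilon_t=1/(t+1)$, which is the schedule used in the experiments of both papers.

*Earlier ideas used here.* The risk of starving an under-sampled best arm is familiar from subsampling algorithms (Baransi et al., 2014; Chan, 2020). Our criterion resembles Hajek's (1988) criterion for simulated annealing. Its exponent is not new. Ben-Naim and Krapivsky (2013) obtained it for "superior records" by a scaling argument, and it is the decay rate of the $M/M/\infty$ busy period (Takács, 1962; Guillemin and Simonian, 1995). We know of no earlier use of it in bandits.

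**Main Contributions**: For two arms with a common tail index, we show that Max-Median has three phases and locate both thresholds exactly (Theorem 4.1). This gives necessary and sufficient conditions for a schedule to work on all two-armed instances (Corollary 4.3). For three or more arms, outside one degenerate case, we show that the regret vanishes with neither a mollifier nor a summability condition (Theorem 4.4). Finally, Max-Median with one idle arm has weakly vanishing regret under the dominance condition of Baudry et al. and finite means only, however slowly it explores (Theorem 5.1).

## 2 Extreme Bandit Setting

Arm $k\in\{1,\dots,K\}$ produces i.i.d. rewards $X^{(k)}_n$ with a continuous distribution function $F_k$ and a finite mean. Write $\bar F_k=1-F_k$. Except in Section 5, the arms are either all *exponential-like* or all *polynomial-like*:
$$\bar F_k(x)\sim a_ke^{-\lambda_kx}\quad(\lambda_k>0),\qquad\text{or}\qquad \bar F_k(x)\sim a_kx^{-\lambda_k}\quad(\lambda_k>1),$$
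with $a_k>0$. Arm 1 is the best arm. This means that each $k\ne1$ either has $\lambda_k>\lambda_1$, in which case we call it *light*, or has $\lambda_k=\lambda_1$ and $a_k<a_1$.

Let $N_k(t)$ be the number of pulls of arm $k$ up to time $t$. A policy is *consistent* if $N_1(t)/t\to1$ in probability. It is *almost surely consistent* if this limit holds with probability one.

**Vanishing Extremal Regret.** Let $\mathcal M_t$ be the largest reward collected by time $t$, and put
$$\mathcal R_t=\mathbb E\max_{n\le t}X_n^{(1)}-\mathbb E\mathcal M_t .$$
The regret vanishes in the *weak* sense if $\mathcal R_t=o(\mathbb E\max_{n\le t}X_n^{(1)})$, and in the *strong* sense if $\mathcal R_t\to0$.

## 3 Max-Median Algorithm and Its Exploration Schedule

A *schedule* is a nonincreasing sequence $\varepsilon_t\in(0,1]$ with $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Let $m(t)=\min_kN_k(t)$.

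> **Algorithm 1: Max-Median** (Bhatt et al., 2021)
>
> Pull each arm once. Then, after each time $t\ge K$:
> 1. Give arm $k$ as index its $\lceil N_k(t)/m(t)\rceil$-th largest reward.
> 2. With probability $\varepsilon_{t+1}$, pull a uniformly random arm. Otherwise pull the arm with the largest index.

We call the initial and the uniformly random pulls *forced*, and the others *greedy*. Light arms cause no difficulty under any schedule.

**Theorem 3.1.** *For every schedule, each light arm almost surely receives only finitely many greedy pulls.*

For the remaining arms, the relevant feature of the schedule is its *exploration order*
$$\sigma=\sup\Big\{s\ge0:\ \sum_t\frac{\varepsilon_t^s}{t}=\infty\Big\}\in[0,\infty].$$
Polynomially decaying schedules have $\sigma=0$, while $\varepsilon_t\sim(\log t)^{-\beta}$ has $\sigma=1/\beta$.

For $\rho>0$, let $\gamma(\rho)$ be the root $s\in(0,1)$ of
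$$\Psi(s,\rho):=\sum_{n\ge1}\frac{s\,\rho^n}{n!\,(n-s)}=1 .$$
The function $\Psi$ increases in both arguments, and runs from $0$ to $\infty$ as $s$ runs through $(0,1)$. Hence $\gamma$ is well defined, continuous and strictly decreasing. Numerically, $\gamma(1)=0.450265\ldots$.

*Discussion of Algorithm 1:* The following heuristic explains these quantities. With two arms, the trailing arm has about $t\varepsilon_t$ pulls and its index is its maximum. The leader's index is close to its own $(1-1/m)$-quantile. To catch up, the trailing arm must keep its maximum above this moving quantile while $m$ grows by a factor $1/\varepsilon_t$. If its tail is $\rho$ times the leader's, this has probability about $\varepsilon_t^{\gamma(\rho)}$. It gets roughly one attempt each time $t$ doubles.

## 4 Two Arms and More Than Two

### 4.1 Two Arms

**Theorem 4.1.** *Let $K=2$, $\lambda_1=\lambda_2$ and $\rho=a_1/a_2>1$. Under Algorithm 1, the following hold.*

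*(a) If $\sigma<\gamma(\rho)$, each of the events $\{N_1(t)/t\to1\}$ and $\{N_2(t)/t\to1\}$ has positive probability.*

*(b) If $\sigma>\gamma(\rho)$, the algorithm is consistent. If also $\sigma<\gamma(1/\rho)$, it is almost surely consistent.*

*(c) If $\sigma>\gamma(1/\rho)$, then $\liminf_tN_1(t)/t=0$ almost surely.*

With too little exploration, a wrong leader can stay forever. With too much, the worse arm takes over infinitely often, though ever more rarely. For example, take $\rho=2$ and $\varepsilon_t\sim(\log t)^{-\beta}$. The almost surely consistent phase is then approximately $1.54<\beta<4.44$.

Put $v_t=t^{1/\lambda_1}$ for polynomial-like arms and $v_t=1$ for exponential-like arms. Then $\mathcal R_t=o(v_t)$ is the weak sense in the first case and the strong sense in the second.

**Theorem 4.2.** *In the setting of Theorem 4.1,*
$$\sigma<\gamma(\rho)\ \Longrightarrow\ \liminf_t\mathcal R_t/v_t>0,\qquad\quad \sigma>\gamma(\rho)\ \Longrightarrow\ \mathcal R_t/v_t\to0 .$$
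*For polynomial-like arms, $\limsup_t\mathcal R_t=\infty$ under every schedule.*

The ratio $\rho$ is unknown to the learner. However, the intervals $(\gamma(\rho),\gamma(1/\rho))$, $\rho>1$, have exactly one point in common.

**Corollary 4.3.** *Consider Algorithm 1 on all two-armed instances of Section 2.*

*(a) It is consistent on all of them if and only if $\sigma\ge\gamma(1)$. The same condition is necessary and sufficient for weakly vanishing regret on all of them.*

*(b) It is almost surely consistent on all of them if and only if $\sigma=\gamma(1)$.*

Thus exactly one power of the logarithm is almost surely consistent on every two-armed instance, namely $\varepsilon_t\sim(\log t)^{-2.2209\ldots}$.

### 4.2 Three or More Arms

**Theorem 4.4.** *Let $K\ge3$. Suppose that some arm is light, or that $a_2,\dots,a_K$ are not all equal. For every schedule, Algorithm 1 is consistent and its regret vanishes in the weak sense. For exponential-like arms with no light arm, it vanishes in the strong sense.*

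*Moreover, there is $s_*>0$, depending on the arms, such that the algorithm is almost surely consistent whenever $\sigma<s_*$. If some arm is light, $\sigma<\infty$ suffices.*

A third arm helps by keeping $m(t)$ small. The best arm can then collect more samples without raising the quantile at which it is judged. In particular, any two arms with a common tail index defeat the schedule $1/(t+1)$, and adding any strictly worse third arm makes that schedule almost surely consistent.

**Remark:** The seven-armed experiment in which Bhatt et al. use the mollifier contains light arms. Theorem 4.4 shows that Algorithm 1 is already almost surely consistent there.

## 5 Anchored Max-Median Algorithm

The third arm need not produce any rewards.

> **Algorithm 2: Anchored Max-Median**
>
> Add an idle arm whose reward is always $-\infty$, and run Algorithm 1 on the $K+1$ arms. A pull of the idle arm is a skipped round.

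This variant has no new parameter and does not use the horizon. Its guarantee needs no model for the tails.

**Theorem 5.1.** *Let $F_1,\dots,F_K$ be continuous with finite means, let $\bar F_1(x)>0$ for all $x$, and suppose that*
$$\limsup_{x\to\infty}\bar F_k(x)/\bar F_1(x)<1\qquad\text{for all }k\ne1 .$$
*For every schedule, Algorithm 2 is consistent and its regret vanishes in the weak sense. If $\sigma<\infty$, it is almost surely consistent.*

## 6 Conclusion

Whether Max-Median can separate scaling coefficients depends on the number of arms. With two arms it must explore at a polylogarithmic rate, whose critical exponent comes from the persistence of records. A further inferior arm, even an idle one, removes this requirement.

Two cases are not settled here. One is the behaviour of a single instance exactly at a threshold of Theorem 4.1. The other is Algorithm 1 with $K\ge3$ when all suboptimal arms have index $\lambda_1$ and a common coefficient. Algorithm 2 is consistent in both. All our results are asymptotic, and we make no claim about finite-sample performance.

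# Appendix

## A Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We use two standard tools.

*Harris's inequality* (Harris, 1960) says that two events which are both increasing, or both decreasing, in a family of independent variables are nonnegatively correlated. It also holds for Poisson processes (Last and Penrose, 2018).

The *maximal Chernoff bound* concerns the partial sums $Z_n$ of i.i.d. Bernoulli$(p)$ variables. With $c=c(\delta)$,
$$\begin{aligned}\mathbb P(Z_n\le rn\text{ for some }n\ge n_0)&\le e^{-cpn_0}&&\text{if }p\ge(1+\delta)r,\\ \mathbb P(Z_n\ge rn\text{ for some }n\ge n_0)&\le e^{-crn_0}&&\text{if }r\ge(1+\delta)p.\end{aligned}\tag{1}$$
It follows from the maximal inequality for the supermartingales $\exp(hZ_n-np(e^h-1))$, $h\in\mathbb R$.

### A.1 Costs and Scores

Fix a continuous, strictly decreasing $\psi:\mathbb R\to(0,\infty)$. For $x\ge1$, let it equal $e^{-\lambda_1x}$ or $x^{-\lambda_1}$, according to the type of the arms. The *cost* of a reward $X$ is $\psi(X)$.

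The successive costs of arm $k$ form its *tape*. The tapes are i.i.d. sequences, independent of one another and of the forced pulls. Their distribution functions satisfy $G_k(u)\sim a_ku^{\lambda_k/\lambda_1}$ as $u\downarrow0$. Put $\alpha_k=\lim_{u\downarrow0}G_k(u)/u$. This is $0$ for a light arm and $a_k$ otherwise.

For integers $n\ge m\ge1$, let $Y_k(n,m)$ be $m$ times the $\lceil n/m\rceil$-th smallest of the first $n$ costs of arm $k$. If $\nu_k(n,u)$ counts how many of these costs are at most $u$, then
$$Y_k(n,m)\le\theta\iff\nu_k(n,\theta/m)\ge n/m.\tag{2}$$
The *score* of arm $k$ at time $t$ is $Y_k(N_k(t),m(t))$. We use the greedy rule only through the following fact. If some arm has score at most $\theta$ at time $t$, then a greedy pull at time $t+1$ goes to such an arm.

Fix $\theta>0$ with $\theta\alpha_k\ne1$. The *expected inequality* is $Y_k(n,m)\le\theta$ if $\theta\alpha_k>1$, and $Y_k(n,m)>\theta$ if $\theta\alpha_k<1$. It is a decreasing event of the tape in the first case and an increasing one in the second.

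**Lemma A.1.** *There is $m_0$ with the following property. For all $b>0$ and $R\ge1$, with probability at least $1-Ce^{-cR}$, the expected inequality holds for all $m_0\le m\le b$ and $n\ge Rb$.*

*Proof.* Choose $\delta\in(0,1)$ with $\theta\alpha_k\notin[(1+\delta)^{-2},(1+\delta)^2]$. Cover $[m_0,b]$ by cells $[x,(1+\delta)x]$, where $x=b(1+\delta)^{-i}\ge m_0/2$ and $i\ge1$. Take $m_0$ large.

If $\theta\alpha_k>1$, put $u=\theta/((1+\delta)x)$, so that $G_k(u)\ge(1+\delta)/x$. By (2), a failure in the cell implies $\nu_k(n,u)<n/x$ for some $n\ge Rb$.

If $\theta\alpha_k<1$, then $G_k(\theta/x)\le(1+\delta)^{-2}/x$. A failure implies $\nu_k(n,\theta/x)\ge n/((1+\delta)x)$ for some $n\ge Rb$.

In both cases (1) bounds the probability by $\exp(-cR(1+\delta)^i)$. Sum over $i$. ∎

Each proof below uses finitely many values of $\theta$, so one $m_0$ serves for all of them. For an integer $b$, let $D_k(b,\theta)$ be the event that the expected inequality holds

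- for all $b\le m\le12b$ and $n\ge m$, if $\theta\alpha_k>1$;
- for all $m_0\le m\le12b$ and $n\ge\max(m,b)$, if $\theta\alpha_k<1$.

Let $Z_k(b,\theta)=\{\nu_k(b,\theta/b)\le2,\ \nu_k(b,\theta/(3b))=0\}$.

**Lemma A.2.** $\liminf_{b\to\infty}\mathbb P(D_k(b,\theta)\cap Z_k(b,\theta))>0$.

*Proof.* Suppose $\theta\alpha_k<1$. Taking $n=m=b$ shows that $D_k\subset Z_k$. Fix a large integer $R$ and apply Lemma A.1 twice. With probability at least $1/2$, the expected inequality holds on both of the ranges
$$\{m_0\le m\le12b,\ n\ge12Rb\}\quad\text{and}\quad\{m_0\le m\le b/R,\ n\ge b\}.$$
It holds for the remaining pairs if the first $12Rb$ costs exceed $\theta R/b$. This has probability bounded below. Harris's inequality combines these increasing events.

Suppose $\theta\alpha_k>1$, and consider three events.

1. Exactly two of the first $b$ costs are at most $\theta/b$, and both lie in $(\theta/(3b),\theta/(2b)]$.
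2. The expected inequality holds for $b\le m\le12b$ and $n\ge12Rb$.
3. At least $12R$ of the costs in positions $b+1,\dots,2b$ are at most $\theta/(12b)$.

The probability of the first has a positive limit. By Lemma A.1, we can fix $R$ so that the first two hold together with probability bounded below. The probability of the third has a positive limit, and it is independent of the first $b$ costs. Given those costs, the second and third are decreasing events. So Harris's inequality bounds the probability of all three from below.

The first event implies $Z_k$ and covers $n\le2b$. The third covers $2b<n<12Rb$, and the second covers the rest. ∎

Let $q\ge2$ be an integer. Call an event of the tapes *$(b,q)$-local* if it has two properties:

- it is invariant under simultaneous permutations of the first $\lfloor b/q\rfloor$ positions;
- it differs, with probability at most $q^{-4}$, from an event determined by the first $qb$ positions.

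Any fixed finite intersection of the events $D_k(b,\theta)$ and $Z_k(b,\theta)$ is $(b,q)$-local when $q$ and $b$ are large. Indeed, by Lemma A.1, dropping the constraints with $n>qb$ changes it with probability at most $Ce^{-cq}$.

**Lemma A.3.** *Let $b_i=q^{10i}T$ for a positive integer $T$. Suppose $M$ events are $(b_i,q)$-local for distinct $i\ge1$, and each has probability at least $p\ge1/q$. Then fewer than $Mp/2$ of them occur with probability at most $4/(Mp)+8/q^2$.*

*Proof.* Take two of the events, $E$ and $E'$, with indices $i<i'$. Let $\tilde E$ be the approximation of $E$ determined by the first $qb_i$ positions. The first $b_{i'}/q$ positions contain $q^8$ disjoint blocks of that length.

By the invariance of $E'$, replacing $\mathbf 1_{\tilde E}$ by the average of its copies on these blocks does not change its covariance with $\mathbf 1_{E'}$. This average has standard deviation at most $q^{-4}$. Hence $|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{E'})|\le2q^{-4}$.

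The number of events that occur thus has mean $\mu\ge Mp$ and variance at most $\mu+2M^2q^{-4}$. Apply Chebyshev's inequality. ∎

### A.2 Persistence of Records

The next lemma gives the exponent of Ben-Naim and Krapivsky (2013) in the uniform form that we need.

**Lemma A.4.** *Let $V_i>0$ be i.i.d. with $\mathbb P(V_1\le u)\sim\rho u$ as $u\downarrow0$. As $n\to\infty$ and $N/n\to\infty$,*
$$\mathbb P\Big(\min_{i\le m}V_i\le1/m\ \text{ for all integers }m\in[n,N]\Big)=(n/N)^{\gamma(\rho)+o(1)}.$$

*Proof.* Take a unit Poisson process on $(0,\infty)^2$. Let $\xi(x)$ be the lowest ordinate among its points with abscissa at most $x$. The lowest ordinates in successive unit strips are i.i.d. exponential. By a quantile coupling, $\min_{i\le m}V_i\le1/m$ therefore becomes $\xi(m)\le y_m$, where $y_m\sim\rho/m$.

Fix $\rho_-<\rho<\rho_+$. For large $n$, our event contains $\{x\xi(x)\le\rho_-\text{ on }[n,N]\}$ and is contained in $\{x\xi(x)\le\rho_+\text{ on }[n+1,N]\}$. By scale invariance and the continuity of $\gamma$, it suffices to prove, for every $\rho$, that
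$$h(L):=\mathbb P\big(x\xi(x)\le\rho\text{ on }[1,e^L]\big)=e^{-\gamma(\rho)L+o(L)}.$$

Harris's inequality gives $h(L+L')\ge h(L)h(L')$. So $-L^{-1}\log h(L)$ has a limit $\gamma'$.

Regard a point $(v,y)$ with $vy<\rho$ as a customer who is present during $[\log v,\log(\rho/y)]$. This defines a stationary $M/M/\infty$ queue with arrival rate $\rho$ and service rate 1. The number $h(L)$ is the probability that it is busy throughout $[0,L]$. If $\zeta$ is the length of a busy period, then $h(L)=\rho e^{-\rho}\mathbb E(\zeta-L)^+$. Hence $\gamma'=\sup\{s:\mathbb Ee^{s\zeta}<\infty\}$.

It remains to use Takács's formula. Started empty, the queue is empty at time $x$ with probability $\exp(-\rho(1-e^{-x}))$. For $s<0$, the integral of this function against $e^{sx}$ equals $e^{-\rho}(\Psi(s,\rho)-1)/s$. By renewal at the end of the first busy period, it also equals $1/(\rho-s-\rho\mathbb Ee^{s\zeta})$. Therefore
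$$\rho\,\mathbb Ee^{s\zeta}=\rho-s+\frac{se^\rho}{1-\Psi(s,\rho)} .$$
The right side is analytic along $(-\infty,\gamma(\rho))$ and has a pole at $\gamma(\rho)$. The Laplace transform of a positive measure is singular at its abscissa of convergence (Landau's theorem; Widder, 1941). So $\gamma'=\gamma(\rho)$. ∎

### A.3 Forced Pulls

Write $N_k(t)=f_k(t)+g_k(t)$ for the split into forced and greedy pulls. Put $f=\sum_kf_k$ and $S(t)=\sum_{d\le t}\varepsilon_d$. The strong law for independent Bernoulli variables gives
$$f_k(t)\sim S(t)/K\quad\text{almost surely}.\tag{3}$$

The ratio $S(t)/t$ is nonincreasing and tends to zero. Put $r_j=S(2^j)/2^j$. Then
$$\varepsilon_{2^j}\le r_j\le2^{-j}+\sum_{0\le i<j}2^{i-j}\varepsilon_{2^i}.$$
Raise this to the power $s$, using subadditivity if $s\le1$ and Jensen's inequality if $s>1$. Cauchy condensation shows that $\sum_jr_j^s$ diverges for $s<\sigma$ and converges for $s>\sigma$.

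**Lemma A.5.** *Let $0<s<1$ and $\sum_jr_j^s=\infty$. To each large $J$ one can assign integers $J_0$, $q$, $M$ and $T\ge2^{J_0}$ such that the following hold, with $b_i=q^{10i}T$.*

*(a) As $J\to\infty$, we have $J_0,q\to\infty$ and $M\ge q^{s-o(1)}$. Also $\sum_{j=J_0}^Jr_j^{s'}\to0$ for every $s'>s$.*

*(b) $b_{3M}\le2^J$, and $S(t)\ge4t/q$ for all $t\le b_{3M}$.*

*(c) Almost surely, for all large $J$ and all $i\le2M$, every arm has at least $12b_i$ pulls at time $b_{i+1}$.*

*Proof.* Let $J_0$ be the largest index with $\sum_{j=J_0}^Jr_j^s\ge1$. Then $J_0\to\infty$ and this sum is at most 2. This gives the last claim of (a).

Group the indices in $[J_0,J]$ by the integer $d$ with $2^{-d-1}<r_j\le2^{-d}$. Each group is an interval, and the smallest $d$ that occurs tends to infinity. Some group $[j_1,j_2]$ has at least $2^{ds}/d^2$ members, since otherwise the sum would be less than 1. For this group take
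$$q=2^{d+3},\qquad T=2^{j_1},\qquad M=\Big\lfloor\frac{j_2-j_1}{30(d+3)}\Big\rfloor .$$
Then $b_{3M}\le2^{j_2}$ and $r_{j_2}>4/q$, which gives (a) and (b). Part (c) follows from (3), because $S(b_{i+1})\ge4q^9b_i$. ∎

Note that $b_{2M+1}=o(2^J)$ by (b).

### A.4 Taking and Keeping Control

Let $\mathcal P$ be a set of arms. A *$\mathcal P$-stall at level $x$* occurs if the count of some arm goes from $x$ to $2x$ by forced pulls alone, while every greedy pull in that period goes to $\mathcal P$. Put $N_{\mathcal P}=\sum_{k\in\mathcal P}N_k$. We say that $\mathcal P$ is *in control* at time $t$ if
$$N_{\mathcal P}(t)\ge t/4\quad\text{and}\quad m(t)\le3S(t).$$

**Lemma A.6.** *Almost surely, $\mathcal P$ is in control at the end of every $\mathcal P$-stall of sufficiently high level.*

*Proof.* Let the stalled arm $k$ reach $x$ at time $t'$ and $2x$ at time $t$. Then $f_k(t)=f_k(t')+x\ge2f_k(t')$. By (3), $t/t'\ge S(t)/S(t')\ge2-o(1)$. Hence $N_{\mathcal P}(t)\ge t-t'-f(t)\ge t/4$. Also $m(t)\le N_k(t)\le2f_k(t)\le3S(t)$. ∎

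We show that control persists in three set-ups.

- **(A)** There are two arms $k,\ell$ with a common tail index, and $\theta a_\ell>1$. Here $\mathcal P=\{\ell\}$ and $\mathcal H=\{k\}$.
- **(B)** No arm is light, $\theta\alpha_i\ne1$ for all $i$, and $\mathcal P=\{i:\theta\alpha_i>1\}$ is nonempty. Here $\mathcal H$ is the set of all arms.
- **(C)** Some arm is light, and $\theta$ and $\mathcal P$ are as in (B).

**Lemma A.7.** *In (A) and (B), let $0<s<\gamma(\theta\sum_{k\in\mathcal H}a_k)$. In (C), let $s>0$ be arbitrary. There are numbers $L_j=o(2^j)$ and events $\Gamma_j$, with $\mathbb P(\Gamma_j^c)\le r_j^s$ for large $j$, such that the following holds almost surely for all sufficiently large $t_1$.*

*Suppose $\mathcal P$ is in control at $t_1$. Let $t\ge t_1$ and $J=\lfloor\log_2t\rfloor$, and suppose $\Gamma_j$ holds for $\lfloor\log_2t_1\rfloor\le j\le J$. Then some arm of $\mathcal P$ has score at most $\theta$ at time $t$, and*
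$$t-N_{\mathcal P}(t)\le\tfrac34t_1+KL_J.\tag{4}$$
*In (A) and (B), how large $t_1$ must be depends only on the forced pulls.*

*Proof.* For small $\eta,\kappa>0$, put
$$A_j=2^jr_j^{1-\kappa},\qquad B_j=2^jr_j^{\kappa},\qquad L_j=2^jr_j^{\kappa/2}.$$
These sequences increase. Each of $S(2^j),A_j,B_j,L_j,2^j$ is of smaller order than the next. Call an integer $b$ a *barrier* if the first $\lfloor(1+\eta)b\rfloor$ costs of every arm in $\mathcal H$ exceed $\theta/b$. Let $\Gamma_j$ be the event that:

(i) $f(2^{j+1})\le\eta A_j$.

(ii) For $m_0\le m\le2B_j$ and $n\ge L_j$, we have $Y_i(n,m)\le\theta$ for all $i\in\mathcal P$. In (B) and (C), we also have $Y_i(n,m)>\theta$ for all $i\notin\mathcal P$.

(iii) In (A) and (B), there is a barrier in $[A_j,B_j]$.

*Probability of $\Gamma_j$.* We have $\mathbb Ef(2^{j+1})\le K+2S(2^j)$ and $A_j=S(2^j)r_j^{-\kappa}$. Chernoff's bound and Lemma A.1 then show that (i) or (ii) fails with probability at most $C\exp(-cr_j^{-\kappa/2})$.

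Let $V_i$ be the smallest of the $i$-th costs of the arms in $\mathcal H$. Suppose (iii) fails and $j$ is large. For each integer $m\in[3A_j,B_j]$, the number $\lfloor m/(1+\eta)\rfloor$ is not a barrier, so $\min_{i\le m}V_i\le(1+2\eta)\theta/m$. By Lemma A.4, this has probability
$$r_j^{(1-2\kappa)\gamma(\rho')+o(1)},\qquad\rho'=(1+2\eta)\theta\sum_{k\in\mathcal H}a_k.$$
Choose $\eta$ and $\kappa$ so that $(1-2\kappa)\gamma(\rho')>s$.

*Induction on $t$.* Let $x_j$ be the smallest barrier that is at least $A_j$. It is nondecreasing in $j$, and $x_j\le B_j$ on $\Gamma_j$. With $j=\lfloor\log_2t\rfloor$, we claim that
$$\min_{k\in\mathcal H}g_k(t)\le x_j,\qquad g_k(t)\le\max(g_k(t_1),L_j+1)\quad\text{for }k\notin\mathcal P.\tag{5}$$
The first inequality is omitted in (C). Control implies (5) at $t_1$.

Assume (5) at time $t$. Together with (i), it gives (4). So some arm of $\mathcal P$ has at least $L_j$ pulls. Moreover $m_0\le m(t)\le2B_j$. The lower bound follows from (3). The upper bound follows from (i) and (5), or in (C) from (i) and Theorem 3.1, whose proof does not use this lemma. By (ii), that arm of $\mathcal P$ has score at most $\theta$.

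The first inequality of (5) could fail at $t+1$ only through a greedy pull of an arm $k\in\mathcal H$ with $g_k(t)=x_j$, while every other arm of $\mathcal H$ has more greedy pulls. In that case $m(t)\ge x_j$, and $N_k(t)\le(1+\eta)x_j$ by (i). Since $x_j$ is a barrier, the score of $k$ exceeds $\theta$. So this pull cannot occur.

In (A), the second inequality of (5) follows from the first. In (B) and (C), condition (ii) rules out a greedy pull of an arm outside $\mathcal P$ that has at least $L_j$ pulls. This completes the induction. ∎

## B Proofs of Main Results

**Proof of Theorem 3.1.** Let $k$ be light. Choose $\delta\in(0,1)$ with $(1-\delta)\lambda_k>\lambda_1$, and put $u_i=2^{-i(1-\delta)}$. The maximal inequality for the reverse martingale $\nu_k(n,u_i)/n$ gives
$$\mathbb P\big(\nu_k(n,u_i)\ge n2^{-i-1}\text{ for some }n\ge1\big)\le2^{i+1}G_k(u_i).$$
By (1), for large $i$,
$$\mathbb P\big(\nu_1(n,u_i)\le n2^{-i}\text{ for some }n\ge2^i\big)\le\exp(-c2^{i\delta}).$$
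Both bounds are summable in $i$. So almost surely, for all large $i$, all $m\in[2^i,2^{i+1}]$ and all $n,n'\ge m$, relation (2) gives
$$Y_1(n,m)\le mu_i<Y_k(n',m).$$
Finally, $m(t)\to\infty$ by (3). ∎

**Proof of Theorem 4.1.** Let $\{k,\ell\}=\{1,2\}$, in either order.

*Part (a).* Take $s\in(\sigma,\gamma(\rho))$. Since $a_k/a_\ell\le\rho$, Lemma A.7 applies in set-up (A) with $\theta$ slightly above $1/a_\ell$. It gives $\sum_j\mathbb P(\Gamma_j^c)<\infty$. Fix $i$ so large that each of the following events has probability at least $1/2$.

- The time $t_1=2^i$ is large enough for Lemma A.7, $f(t_1)\le3S(t_1)\le t_1/2$, and (i) holds for all $j\ge i$.
- Conditions (ii) and (iii) hold for all $j\ge i$.

The first event depends only on the forced pulls. The second is decreasing in tape $\ell$ and increasing in tape $k$.

Fix a small $u>0$. With positive probability, the first $t_1$ costs of $\ell$ are below $u$ and the first $t_1$ costs of $k$ are above $u$. This third event has the same monotonicity as the second. By independence and Harris's inequality, all three occur together with positive probability.

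In that case every greedy pull up to $t_1$ goes to $\ell$, so $\{\ell\}$ is in control at $t_1$. Then (4) gives $N_\ell(t)/t\to1$.

*Constructing stalls.* Suppose $\gamma(a_\ell/a_k)<s_0<s<\min(\sigma,1)$, and apply Lemma A.5 with this $s$. Choose $\theta_1<1/a_k$ with $\gamma(\theta_1a_\ell)<s_0$, and choose $\theta_2>1/a_\ell$. Let $W(b)$ be the intersection of the four events
$$D_k(b,\theta_1),\qquad\{\nu_k(2b,\theta_2/b)=0\},$$
$$D_\ell(b,\theta_2),\qquad\{Y_\ell(m,m)\le\theta_1\text{ for all }b/q\le m\le2b\}.$$
The first two are increasing in tape $k$, and the last two are decreasing in tape $\ell$. The first three have probabilities bounded below, by Lemma A.2 and a Poisson limit. By Lemma A.4, the fourth has probability $q^{-\gamma(\theta_1a_\ell)+o(1)}$, uniformly over $b=b_i$. Hence, for large $J$, the event $W(b_i)$ has probability at least $q^{-s_0}$. It is also $(b_i,q)$-local.

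Suppose $W(b)$ holds, where $b=b_i$ and $i\le M$. Consider a time $t$ with $b\le N_k(t)\le2b$. By (3) and Lemma A.5(b), almost surely for large $J$,
$$N_\ell(t)\ge f_\ell(b)\ge S(b)/4\ge b/q.$$
If $N_\ell(t)\le N_k(t)$, the scores satisfy $Y_\ell\le\theta_1<Y_k$. Otherwise they satisfy $Y_\ell\le\theta_2<Y_k$. So an $\{\ell\}$-stall occurs at level $b$.

Since $Mq^{-s_0}\to\infty$, Lemma A.3 yields
$$\mathbb P\big(\text{an }\{\ell\}\text{-stall occurs at one of the levels }b_1,\dots,b_M\big)\to1\quad\text{as }J\to\infty.\tag{6}$$
As $b_1\to\infty$, it follows that $\{\ell\}$-stalls almost surely occur at arbitrarily high levels.

*Part (b).* Take $\ell=1$, with $\gamma(\rho)<s<s'<\gamma(1/\rho)$ and $s<\sigma$. Apply Lemma A.7 in set-up (A) with exponent $s'$ and $\theta$ slightly above $1/a_1$. By Lemma A.5(a), all of $\Gamma_{J_0},\dots,\Gamma_J$ hold with probability tending to one.

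By (6) and Lemmas A.5(c) and A.6, with probability tending to one, $\{1\}$ is in control at some time in $[2^{J_0},b_{M+1}]$. For $2^J\le t<2^{J+1}$, inequality (4) then gives
$$t-N_1(t)\le b_{M+1}+KL_J=o(t).$$
This proves consistency.

If $\sigma<\gamma(1/\rho)$, choose $s'>\sigma$ as well. Then $\Gamma_j$ almost surely holds for all large $j$. Applying (4) after one sufficiently high $\{1\}$-stall gives $N_1(t)/t\to1$.

*Part (c).* Now (6) applies with $\ell=2$. At the end of each $\{2\}$-stall, the stalled arm is arm 1 and $N_1(t)\le2f(t)=o(t)$. ∎

The next lemma converts these statements into regret bounds.

**Lemma B.1.** *(a) In the settings of Sections 2 and 5, consistency implies weakly vanishing regret. For exponential-like arms with a common index, it implies $\mathcal R_t\to0$.*

*(b) In the setting of Theorem 4.1, suppose $\mathbb P(N_2(t)\ge z_tt)\ge p>0$ for all large $t$, where $z_t\in(0,1]$. Then $\mathcal R_t\ge cz_tv_t-o(1)$.*

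*Proof.* Fix $x_0>0$ such that $0<F_1\le F_k$ on $[x_0,\infty)$ for all $k$. For $x\ge x_0$, the process $\mathbf 1\{\mathcal M_t\le x\}\prod_kF_k(x)^{-N_k(t)}$ is a martingale with mean one. Hence
$$d_t(x):=\mathbb P(\mathcal M_t\le x)-F_1(x)^t=\mathbb E\Big[\mathbf 1\{\mathcal M_t\le x\}\Big(1-\prod_{k\ne1}\Big(\frac{F_1(x)}{F_k(x)}\Big)^{N_k(t)}\Big)\Big].\tag{7}$$
Both maxima in the definition of $\mathcal R_t$ increase to infinity, and both are bounded below by an integrable reward. Dominated convergence therefore gives $\mathcal R_t=\int_{x_0}^\infty d_t(x)\,dx+o(1)$.

(a) Put $\delta_t=1-\mathbb EN_1(t)/t$, which tends to zero. By (7) and Markov's inequality,
$$0\le d_t(x)\le\min\big\{\delta_t\,t\bar F_1(x),\ 2\delta_t+F_1(x)^{t/2}\big\}.$$
Use the first bound when $t\bar F_1(x)\le\delta_t^{-1/2}$, and the second otherwise. Since $\min(1,t\bar F_1)\le2(1-F_1^t)$, we obtain $d_t\le o(1)(1-F_1^t)$ uniformly on $[x_0,\infty)$. Integration gives the weak sense.

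For exponential-like arms with a common index, we also have $d_t\le\max_kF_k^t$. At $x=(\log t+y)/\lambda_1$, this gives $d_t(x)\le\min\{C\delta_te^{-y},\exp(-ce^{-y})\}$. The integral of this bound over $y\in\mathbb R$ tends to zero.

(b) The points $x$ with $p/4\le t\bar F_1(x)\le p/2$ form an interval of length at least $cv_t$. On this interval, $\mathbb P(\mathcal M_t>x)\le p/2$ and $F_1(x)/F_2(x)\le1-c/t$. So (7) gives $d_t(x)\ge\frac p2(1-e^{-cz_t})$ there. On the rest of $[x_0,\infty)$ we have $d_t\ge0$. ∎

**Proof of Theorem 4.2.** The two implications follow from Theorem 4.1 and Lemma B.1, with $z_t=1/2$. The first implication also gives the last claim when $\sigma=0$.

If $\sigma>0$, fix $s\in(0,\sigma)$. Then $r_j\ge j^{-2/s}$ for infinitely many $j$. By (3), Lemma B.1(b) applies with $z_t=S(t)/(3t)$. It gives $\mathcal R_{2^j}\ge cr_j2^{j/\lambda_1}-o(1)$, which is unbounded. ∎

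**Proof of Corollary 4.3.** If arm 2 is light, Theorem 3.1 gives almost sure consistency under every schedule. For the other instances, $\gamma(\rho)<\gamma(1)<\gamma(1/\rho)$, and both ends tend to $\gamma(1)$ as $\rho\downarrow1$. The claims about consistency now follow from Theorem 4.1. Those about regret follow from Lemma B.1(a), and from Theorem 4.2 applied to polynomial-like arms. ∎

**Proof of Theorem 4.4.** By Lemma B.1, it suffices to prove the claims about consistency. Order the arms so that $\alpha_1>\alpha_2\ge\dots\ge\alpha_K$, and choose $\theta_1$ with $\theta_1\alpha_1>1>\theta_1\alpha_2$.

If arm $K$ is light, put $\theta_2=\theta_1$ and skip Step 1. Otherwise $a_2>a_K$. In that case let $\mathcal P=\{k:a_k\ge a_2\}$, and choose $\theta_2$ with $\theta_2a_2>1>\theta_2a_k$ for all $k\notin\mathcal P$. Then $\theta_2>\theta_1$, and $\mathcal P$ contains arms 1 and 2 but not arm $K$.

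*Step 1: $\mathcal P$ takes control.* Let $b_i=q^{10i}T$, and let $O_i$ be the event that a $\mathcal P$-stall occurs at level $6b_i$. We claim that, uniformly in $T$,
$$\mathbb P(O_1\cup\dots\cup O_M)\to1\quad\text{as }q,M\to\infty.\tag{8}$$
The proof is a finite-energy argument, as in percolation. Define
$$\Delta(b)=\bigcap_k\big(D_k(b,\theta_2)\cap Z_k(b,\theta_2)\big),\qquad\Delta_k(b)=Z_k(b,\theta_2)\cap\bigcap_{l\ne k}D_l(b,\theta_2).$$
Let $\Phi_k(b)$ be the event that the costs of arm $k$ in positions $b+1,\dots,12b$ all exceed $\theta_2/b$. By Lemma A.2 and a Poisson limit, there is $p>0$ such that $\Delta(b)$ and each $\Phi_k(b)$ have probability at least $p$ for large $b$.

Suppose that $k$ is the last arm to reach $b$ pulls, and that $\Delta_k(b)\cap\Phi_k(b)$ holds. While $6b\le N_k\le12b$, we have $b\le m\le12b$. So some arm of $\mathcal P\setminus\{k\}$ has score at most $\theta_2$, and no arm outside $\mathcal P\cup\{k\}$ does.

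Arm $k$ does not have such a score either. At most two of its observed costs are at most $\theta_2/b$, so such a score would require $N_k\le2m$. Then $m\ge3b$, and one of those costs would have to be at most $\theta_2/(3b)$. This is excluded. Hence a $\mathcal P$-stall occurs at level $6b$.

Let $E_{i,k}$ be the event that $k$ is the last arm to reach $b_i$ pulls, that $\Delta_k(b_i)$ holds, and that none of $O_1,\dots,O_{i-1}$ occurs. These earlier events are decided by the time all arms have $b_i$ pulls. So $E_{i,k}$ is determined by the forced pulls, the other tapes, and the first $b_i$ costs of arm $k$. It is therefore independent of $\Phi_k(b_i)$.

The events $E_{i,k}\cap\Phi_k(b_i)$ are disjoint, since each implies that $O_i$ is the first of the $O$'s to occur. Thus
$$1\ge p\sum_{i\le M}\sum_k\mathbb P(E_{i,k})\ge p\,\mathbb E\Big[\mathbf 1_{(O_1\cup\dots\cup O_M)^c}\sum_{i\le M}\mathbf 1_{\Delta(b_i)}\Big].$$
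By Lemma A.3, the probability that no $O_i$ occurs is at most $2/(Mp^2)+4/(Mp)+8/q^2$. This proves (8).

*Step 2: arm 1 takes control.* Let
$$\Lambda(b)=D_K(b,\theta_2)\cap\bigcap_{k<K}D_k(b,\theta_1).$$
For large $b$ and $q$, this event is $(b,q)$-local and has probability bounded below. On it, greedy pulls go to arm 1 whenever $b\le m\le12b$.

Suppose that $\Lambda(b)$ holds and that arm $K$ goes from $b$ to $6b$ by forced pulls alone. Once $N_K\ge3b$, we have $f_K\ge2b$. By (3), this gives $m\ge b$ when $b$ is large. So a $\{1\}$-stall occurs at level $3b$.

If arm $K$ is light, the condition on its pulls holds for all large $b$, by Theorem 3.1. Otherwise, apply Lemma A.7 to $(\mathcal P,\theta_2)$. The condition then holds on $\Lambda(b)$ provided that $\mathcal P$ was in control at a large time $t_1\le b$, and that the events $\Gamma_j$ hold from then until $N_K=6b$. Indeed, some arm has score at most $\theta_2$ throughout that period, while $D_K(b,\theta_2)$ keeps the score of arm $K$ above $\theta_2$ once $N_K\ge b$.

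*Step 3: control persists.* Apply Lemma A.7 to $(\{1\},\theta_1)$ and, if no arm is light, also to $(\mathcal P,\theta_2)$. Use a common exponent $s_*>0$. It can be arbitrary if some arm is light.

Suppose $\sum_jr_j^{s_*}<\infty$, as is the case when $\sigma<s_*$. Almost surely, all the events $\Gamma_j$ hold for large $j$. If no arm is light, (8) and Lemma A.6 show that $\mathcal P$ is in control at arbitrarily late times. By Lemma A.3, $\Lambda(b)$ almost surely holds for arbitrarily large $b$. Step 2 then gives $\{1\}$-stalls at arbitrarily high levels. Lemma A.6 and (4) give $N_1(t)/t\to1$ almost surely.

Suppose instead that the series diverges. Apply Lemma A.5 with $s=\min(s_*,1)/2$. Each of the following holds with probability tending to one as $J\to\infty$.

- All the events $\Gamma_j$ with $J_0\le j\le J$ occur, by Lemma A.5(a).
- If no arm is light, $\mathcal P$ is in control at some time in $[2^{J_0},b_{M+1}]$. This follows from (8) and Lemmas A.5(c) and A.6.
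- $\Lambda(b_i)$ occurs for some $M<i\le2M$, by Lemma A.3.

By Step 2 and Lemmas A.5(c) and A.6, $\{1\}$ is then in control at some time in $[2^{J_0},b_{2M+1}]$. For $2^J\le t<2^{J+1}$, inequality (4) gives $t-N_1(t)\le b_{2M+1}+KL_J=o(t)$. ∎

**Proof of Theorem 5.1.** Use the cost map $\psi=\bar F_1$, and give the idle arm the cost $+\infty$. Since $\psi$ is nonincreasing, a strictly smaller score still means a strictly larger index. This is all that we used about the greedy rule.

By continuity, $G_1(u)=u$ on $[0,1]$, so $\alpha_1=1$. For $k\ne1$, put $\alpha_k=\limsup_{u\downarrow0}G_k(u)/u$, which is less than 1. When $\theta\alpha_k<1$, the proofs of Lemmas A.1 and A.2 use only this upper limit.

The idle arm is never pulled greedily. It can therefore replace the light arm in set-up (C) and in Steps 2 and 3 of the preceding proof, now with $K+1$ arms. This gives both claims about consistency. Lemma B.1(a) gives the claim about regret. ∎
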